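# The Square-Root Dimension Limit of the Categorical Projected Covariance Measure, with a Lower Bound for Consistent Logistic Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded conditional independence tests replace texts by feature vectors. For a categorical attribute, Simnacher et al. (2026) apply a variant of the projected covariance measure (PCM) to these vectors. They leave its validity open and suggest that the dimension $p$ of the conditioning embedding need not be small relative to $\sqrt n$. We determine the limit for sub-Gaussian embeddings and a correctly specified logistic model. For $p=o(\sqrt n)$, the test is asymptotically valid under a fourth-moment condition on its direction. We then take a fixed sufficient embedding, in which the class probabilities are nonlinear and bounded below, and append independent coordinates. With vanishing training penalties, the type I error of the complete procedure tends to one for $\sqrt n\ll p\le n^{1-\epsilon}$. For $p=o(\sqrt n)$ and sufficiently small penalties, the procedure has no power against logit effects of size $o(n^{-1/4})$ of an independent bounded covariate. Finally, we show that the dimension limit is not specific to maximum likelihood. Beyond it, every consistent logistic regression of the attribute on the embedding, and every concentrating average of such regressions, has worst-case type I error tending to one for a fixed direction.

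## 1 Introduction

A conditional independence test (CIT) decides whether $X$ is informative about $Y$ once $Z$ is known. It should keep its type I error (T1E) under $X\perp\!\!\!\perp Y\mid Z$ below a level $\alpha$, and it should detect small departures from this hypothesis.

Simnacher et al. (2026) consider a speech $Z$, a summary $X$ written by a language model, and an attribute $Y$ of the speaker. They embed both texts and show that the null hypothesis survives if the embedding of $Z$ is sufficient. To come close to sufficiency they concatenate several embeddings. In their application this gives up to $p=1888$ coordinates for about $n=26{,}000$ evaluation observations.

Their CIT adapts the projected covariance measure (PCM; Lundborg et al., 2024) to categorical $Y$. It learns a precision-weighted direction on one half of the data. On the other half, it correlates least-squares residuals of this direction with logistic residuals of $Y$. Their Appendix D defers the proof of validity and notes that the usual rate condition is unavailable when $p$ is not small relative to $\sqrt n$. It then points to an exact orthogonality of the residuals, and to simulations, as signs that this condition asks for too much.

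Thams and Lundborg (2026) have since quantified the bias caused by an insufficient embedding, assuming regressions with mean squared error $o(n^{-1/2})$. We ask the complementary question: how many coordinates may be appended to an embedding that is already sufficient, and can a better logistic fit raise this number?

The scale $\sqrt n$ is familiar for particular estimators. It governs likelihood asymptotics in growing dimension (Portnoy, 1988; He and Shao, 2000) and the bias of two-step and plug-in estimators, where the jackknife extends the range (Cattaneo et al., 2019; Lin et al., 2024). Logistic maximum likelihood is biased and overconfident in high dimensions (Sur and Candès, 2019; Bai et al., 2021). Our expansion uses the second-order calculation behind such results, as in Cordeiro and McCullagh (1991). Limits on plug-in estimation in nonparametric models are studied by Bickel and Ritov (2003) and McGrath and Mukherjee (2022). These works do not determine whether a one-sided test with a learned direction is harmed by the bias. Nor do they exclude a better logistic fit that avoids it.

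We make four contributions, all for sub-Gaussian embeddings and a correct logistic model.

First, we prove that the categorical PCM is asymptotically valid for $p=o(\sqrt n)$ under a fourth-moment condition. The regression of the direction on $Z$ may be misspecified (Subsection 3.1).

Second, we analyse the complete procedure on a fixed embedding diluted with independent coordinates, with vanishing training penalties. If the class probabilities are nonlinear and bounded below, the learned direction has a bias that is always positive. The T1E then tends to one for $\sqrt n\ll p\le n^{1-\epsilon}$ (Subsection 3.2).

Third, in the same design with $p=o(\sqrt n)$ and small penalties, we exhibit alternatives of size $\theta$ for which the procedure needs at least of order $|\theta|^{-4}$ observations. The direction it is meant to estimate needs only of order $|\theta|^{-2}$ (Subsection 3.2).

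Finally, we prove a lower bound for every consistent logistic fit computed from $(Y,Z)$, and for concentrating averages of such fits. With $N$ observations available for fitting, none is valid for all directions once $N/\sqrt n\ll p\le n^{1-\epsilon}$. To our knowledge, no such bound for arbitrary logistic fits was known (Subsection 3.3).

## 2 The Categorical PCM on Diluted Embeddings

From now on $X\in\mathbb R^q$ and $Z\in\mathbb R^p$ denote the embedded texts. The attribute has a fixed number $L$ of classes and is coded by the vector $Y$ of its $K=L-1$ non-baseline indicators. For $\eta\in\mathbb R^K$ let

$$\psi(\eta)=\log\Big(1+\sum_je^{\eta_j}\Big),\qquad \mu=\nabla\psi,\qquad \Sigma=\nabla^2\psi=\operatorname{diag}(\mu)-\mu\mu^\top .$$

We write $W=(1,Z^\top)^\top$, $d=p+1$ and $\mathbf W=I_K\otimes W^\top$, so that a logistic model reads $\mu(\mathbf W\beta)$. The $L^2$ projection onto affine functions of $Z$ is $\Pi$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_k$ for $L^k$ norms.

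The i.i.d. data are split into $D_1$ and an evaluation sample $D_2$ of size $n$, with empirical mean $\mathbb P_n$. Fix a direction $f(X,Z)\in\mathbb R^K$. On $D_2$, let $\hat r^Y$ be the residuals of the unpenalized logistic regression of $Y$ on $Z$, and $\hat r^f$ those of the least-squares regression of $f$ on $Z$. The statistic is

$$T=\frac{\sum_i\ell_i}{\sqrt n\,\hat\sigma},\qquad \ell_i=\hat r_i^Y\cdot\hat r_i^f,\qquad \hat\sigma^2=\mathbb P_n(\ell-\mathbb P_n\ell)^2. \tag{1}$$

The test rejects if $T>z_{1-\alpha}$, where $\alpha<1/2$. A positive numerator over a zero denominator counts as a rejection. By the score equations, $\sum_i\ell_i=\sum_i\hat r_i^Y\cdot f_i$, and this sum is unchanged if an affine function of $Z$ is added to $f$.

Simnacher et al. (2026, Appendix D.1) learn the direction on $D_1$ as

$$\hat f_c=(\hat\Sigma+cI_K)^{-1}(\hat g-\tilde m). \tag{2}$$

Here $\hat g$ is a ridge-penalized logistic regression of $Y$ on $(X,Z)$, and $\tilde m$ is a ridge-penalized least-squares regression of $\hat g$ on $Z$. The matrix $\hat\Sigma$ is the multinomial covariance at $\hat g$, after small probabilities are floored and the vector is renormalized. The constant $c$ is chosen from a grid by splitting $D_1$ again, fitting (2) on one part and maximizing (1) on the other. We call this the *complete procedure*.

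We study it on an idealized form of what those authors call a diluted embedding. A random vector $V$ is called $C_0$-sub-Gaussian if $\mathbb E\exp\{(v\cdot V)^2/C_0\}\le2$ for all unit vectors $v$.

**Definition 1 (Diluted design).** The embedding $Z=(S,U)$ is centred with identity covariance. The vector $S$ is bounded and has a fixed dimension and law, and $U$ is independent of $S$. The following hold for constants $c_0,C_0,\epsilon>0$.

(a) $\mathbb E[Y\mid X,Z]=\mu(\eta)$ for a fixed affine function $\eta$ of $S$, and $\Sigma(\eta)\succeq c_0I_K$.

(b) $h_0:=\mu(\eta)-\Pi\mu(\eta)$ is not almost surely zero.

(c) $(1,Z,X)$ is $C_0$-sub-Gaussian with second-moment matrix at least $I/C_0$, and $p+q\le n^{1-\epsilon}$.

Thus $X\perp\!\!\!\perp Y\mid Z$ holds exactly, and both logistic models are correct. Condition (b) holds whenever $S$ has a density and $\eta$ is not constant, because a bounded analytic function that is affine on a set of positive measure is constant.

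Informally, the difficulty is as follows. Since $\hat g$ is logistic and $\tilde m$ is linear, their difference tends to $h_0$ rather than to zero. The test therefore turns into a goodness-of-link test in the sense of Pregibon (1980). Estimating the coefficients of $U$ adds noise of variance about $p/n$ to the fitted logits. Averaging over this noise changes the shape of the link, and the test detects the change.

**Example 1.** Let $L=2$, let $S$ be scalar, and let $\eta$ be uniform on $\{\pm1.5,\pm4\}$. If $p/\sqrt n\to r$, then Theorem 4 below gives $T\to N(\kappa r,\rho^2)$ in distribution, with $\kappa\approx0.232$ and $\rho\approx0.765$. At $r=11.7$, the ratio of $1888$ to $\sqrt{26{,}000}$, the limiting T1E of the 5% test is about $0.92$. This is a limit at that ratio, not a finite-sample value.

## 3 Limits on the Embedding Dimension

All asymptotic statements allow the law to change with $n$ while the constants in the assumptions stay fixed. They therefore hold uniformly over the corresponding classes. Proofs are collected in Appendix A.

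### 3.1 Validity

**Assumption 1.** For constants $C_0$ and $k\ge4$, and after an affine change of $Z$:

(a) $\mathbb EWW^\top=I_d$, and $W$ is $C_0$-sub-Gaussian.

(b) $\mathbb E[Y\mid X,Z]=\mu(\eta)$ with $\eta=\mathbf W\beta$ and $|\beta|\le C_0$.

(c) $\xi=f-\Pi f$ satisfies $0<\|\xi\|_k\le C_0\|\xi\|_2$.

No model is assumed for $\mathbb E[f\mid Z]$. Write $\Sigma=\Sigma(\eta)$ and $H=\mathbb E\mathbf W^\top\Sigma\mathbf W$, and put

$$\tilde f=f-\mathbf WH^{-1}\mathbb E[\mathbf W^\top\Sigma f],\qquad \sigma_f^2=\mathbb E\,\xi^\top\Sigma\xi,\qquad \rho_f^2=\frac{\mathbb E\,\tilde f^\top\Sigma\tilde f}{\sigma_f^2}.$$

Since $\tilde f$ is the $\Sigma$-weighted least-squares residual of $f$, we have $\rho_f\le1$. With $J(\eta,y)=\sum_jy_j\,\partial_j\Sigma(\eta)$, define the linear functional

$$B(f)=-\tfrac12\,\mathbb E\operatorname{tr}\{J(\eta,\tilde f)\,\mathbf WH^{-1}\mathbf W^\top\}. \tag{3}$$

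Finally, let $r_n=\sqrt{d/n}$ and $e_n=n^{1/k}r_n$.

**Theorem 2 (Expansion).** *Let Assumption 1 hold and $e_n\to0$. Then $|B(f)|=O(d\sigma_f)$, $\hat\sigma/\sigma_f\to1$ in probability, and*

$$\frac{\sum_i\ell_i}{\sqrt n\,\sigma_f}=\rho_f\zeta_n+\frac{B(f)}{\sqrt n\,\sigma_f}+O_P\Big(r_n+\frac{e_nd}{\sqrt n}\Big),$$

*where $\zeta_n\to N(0,1)$ in distribution.*

**Corollary 3 (Validity below the square root).** *Let Assumption 1 hold with $k=4$ and let $p=o(\sqrt n)$. Then $\limsup\mathbb P(T>z_{1-\alpha})\le\alpha$. The same holds for a direction learned on $D_1$ that satisfies (c), conditionally on $D_1$, with probability tending to one.*

The corollary needs no product-rate condition on the two regressions. This matters for the complete procedure, whose least-squares model for the direction is misspecified in every diluted design.

### 3.2 The Precision-Weighted Direction

**Assumption 2 (Tuning).** All sample splits have size proportional to $n$. The ridge penalties on $D_1$, as weights added to the averaged losses, are $o_P(1)$. The grid for $c$ is a fixed finite set of positive numbers whose minimum is at most $c_0^2$. The probability floor is at most $c_0$.

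Simnacher et al. (2026) use $10^{-6}$ for both the lower end of the grid and the floor. The last two requirements then hold whenever $c_0\ge10^{-3}$.

In a diluted design, let $A=(\mathbb E\Sigma)^{-1}$ and $f_c=(\Sigma+cI_K)^{-1}h_0$. Write $\sigma_c$ and $\rho_c$ for $\sigma_{f_c}$ and $\rho_{f_c}$, and set $b_c=\mathbb E\,\tilde f_c^\top\Sigma Ah_0$. These numbers depend only on $c$, $\eta$ and the law of $S$.

**Theorem 4 (T1E of the complete procedure).** *In a diluted design under Assumption 2,*

$$T=\rho_{\hat c}\,\zeta_n+\frac{b_{\hat c}}{\sigma_{\hat c}}\frac p{\sqrt n}+o_P\Big(1+\frac p{\sqrt n}\Big), \tag{4}$$

*where $\hat c$ is the selected constant and $\zeta_n$ is asymptotically standard normal given $D_1$. Moreover,*

$$b_0=\mathbb E\,h_0^\top Ah_0>0,\qquad |b_c-b_0|\le\frac{c\,b_0}{2c_0^2}. \tag{5}$$

*If $p/\sqrt n\to\infty$, then $T\sqrt n/p\to\max_cb_c/\sigma_c>0$ in probability, the maximum being over the grid. In particular, the T1E tends to one.*

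By (5), the bias of the precision-weighted direction equals the lack of fit of the linear probability model, so its sign is never favourable. The limit does not involve $X$. The procedure rejects even if $X$ is noise independent of $(Y,Z)$.

The component $h_0$ also costs power in the range where the test is valid.

**Theorem 5 (Power of the complete procedure).** *Take $Z$ and $\eta$ from a diluted design with $p=o(\sqrt n)$. Let $X$ be a scalar independent of $Z$, with a fixed bounded law, mean zero and variance one. Suppose that*

$$\mathbb E[Y\mid X,Z]=\mu(\eta+\theta_nX),\qquad |\theta_n|=o(n^{-1/4}).$$

*Let Assumption 2 hold with penalties $o_P(n^{-1/4})$. Then the complete procedure has $\limsup\mathbb P(T>z_{1-\alpha})\le\alpha$. If also $\sqrt n|\theta_n|\to\infty$, then (1) with $f=\theta_nX$ rejects with probability tending to one.*

To first order, $\theta_nX$ is the population direction that Simnacher et al. (2026, Appendix D.3) prove optimal. That optimality therefore does not pass to the estimate (2).

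### 3.3 Other Logistic Fits

One might hope to move the dimension limit by fitting the logistic model differently. Candidates are penalization, the correction of Firth (1993), rescaled logits, a large holdout sample, bagging and Bayesian averaging. For $L=2$, all of these produce a regression of the form

$$\hat m(z)=\int\mu(a+t\cdot z)\,d\hat\nu(a,t), \tag{6}$$

with $\hat\nu$ a probability measure on $\mathbb R\times\mathbb R^p$.

We let $\hat\nu$ be any possibly randomized function of $N\ge n$ observations of $(Y,Z)$, which include those of $D_2$. We call the fit *concentrating* on a family of laws if, for some deterministic $s_n\to0$, the mass of $\hat\nu$ farther than $s_n$ from the true coefficients is $o_P(n^{-1/2})$, uniformly over the family. For a single logistic model, this is uniform consistency of its coefficients.

The hard family is indexed by unit vectors $u\in\mathbb R^p$. Let $G\sim N(0,I_p)$, and let $R>0$ be independent of $G$ with $R^2$ uniform on $\{1/2,3/2\}$. Under $\mathbb P_u$,

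$$Z=RG,\qquad X=2(R^2-1)-\tfrac12\{(u\cdot G)^2-1\},\qquad \mathbb E[Y\mid R,G]=\mu(1+\tau\,u\cdot Z), \tag{7}$$

where $\tau^2=(p/N)^{1/2}n^{-1/4}$. These are null laws. For $p\le n$, they satisfy Assumption 1 with $f=X$ for every $k$, with $C_0$ depending only on $k$.

**Theorem 6 (Lower bound for all concentrating fits).** *Let $p\le n^{1-\epsilon}$ for some $\epsilon>0$, and let $p\sqrt n/N\to\infty$. Let $\hat m$ be any fit of the form (6) that is concentrating on (7). Then the statistic (1) with $f=X$ and $\hat r^Y=Y-\hat m(Z)$ satisfies*

$$\sup_u\mathbb P_u(T>z_{1-\alpha})\to1 .$$

For $N=O(n)$, the guarantee of Corollary 3 thus cannot be extended to $p\gg\sqrt n$ by any such fit, even one that knows the family (7). The theorem concerns the fixed direction $X$, for which (1) is the generalised covariance measure of Shah and Peters (2020) with least-squares residuals for $X$. It does not cover fits that use $X$.

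The positivity of the weights in (6) drives the proof. The quadratic part of $\hat m$ is proportional to the positive semidefinite matrix $\int tt^\top d\hat\nu$, while that of the true regression is proportional to $\tau^2uu^\top$. The data do not locate $u$. Hence no such matrix can match both the trace of $\tau^2uu^\top$ and its value in direction $u$, and $X$ contrasts these two quantities.

A correction that leaves the class (6) does go further. Let $\hat B$ be (3) with $\beta$ replaced by its maximum likelihood estimate and every expectation, including those in $H$ and $\tilde f$, replaced by $\mathbb P_n$.

**Corollary 7 (Corrected statistic).** *Under Assumption 1 with $p=o(n^{2(k-1)/(3k)})$, the test that rejects when $(\sum_i\ell_i-\hat B)/(\sqrt n\,\hat\sigma)>z_{1-\alpha}$ has asymptotic level at most $\alpha$.*

This is a standard analytic bias correction, and its range approaches the $n^{2/3}$ that Lin et al. (2024) obtain for the jackknife. It shows that Theorem 6 limits logistic residuals rather than the testing problem.

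## 4 Conclusion

Concatenating embeddings can only help sufficiency, but the categorical PCM limits how far this can be taken. For sub-Gaussian embeddings and a correct logistic model, the limit is $p\asymp\sqrt n$. In diluted designs the learned direction fails beyond this limit and loses power below it. No consistent logistic fit from a comparable amount of data moves the worst-case limit.

Our results are asymptotic and require $p/n\to0$. They do not contradict the simulations of Simnacher et al. (2026), whose diluted arms have $p/n$ of $0.16$ or more, and they do not decide the empirical findings of that paper. They do show that calibration at a large ratio $p/n$ need not persist when $n$ grows and the ratio falls. Training penalties that do not vanish, and the exact range of the corrected statistic, remain open.

## Appendix A. Proofs

Below, $C$ and $c_1$ are positive constants that do not depend on $n$ and may change between lines. We write $\|a\|_{\mathbb P_n}=(\mathbb P_n|a|^2)^{1/2}$ and $\varepsilon=Y-\mathbb E[Y\mid X,Z]$. Every derivative of $\psi$ of order at least one is bounded. Assumption 1(a) gives $\|v\cdot W\|_j\le C_j|v|$, and hence $\||W|^2\|_j\le C_jd$, for every $j$.

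**Lemma 8 (Weighted Gram matrices).** *Let Assumption 1(a) hold and $d\le n$.*

*(i) With probability tending to one, simultaneously for all $a\in\mathbb R^n$,*

$$\|\mathbb P_n|a|WW^\top\|\le C\{r_n^2\max_i|a_i|+\|a\|_{\mathbb P_n}\}.$$

*(ii) If the pairs $(a_i,W_i)$ are i.i.d., then $\|(\mathbb P_n-\mathbb E)aWW^\top\|$ is $O_P(r_n)$ when $|a|\le C$, and $O_P(e_n)$ when $\|a\|_k\le C$.*

*Proof.* (i) For a unit vector $v$ and a set $I$ of $m$ indices, Markov's inequality gives

$$\mathbb P\Big(\sum_{i\in I}(v\cdot W_i)^2>C_0x\Big)\le2^me^{-x}.$$

Take $x=d\log5+m\log2+2m\log(en/m)$. We apply a union bound over a $1/2$-net of the sphere with at most $5^d$ points, over at most $(en/m)^m$ sets, and over $m$. The failure probability is at most $\sum_{m=1}^n(en/m)^{-m}\to0$. Outside this event,

$$\Big\|\sum_{i\in I}W_iW_i^\top\Big\|\le C\{d+n\varphi(|I|/n)\}\quad\text{for all }I,\qquad \varphi(x)=x\log(e/x).$$

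Apply this to $I=\{i:|a_i|>t\}$ and integrate over $0<t<\max|a_i|$. The function $\varphi$ increases on $[0,1]$, and $|I|/n\le\min(1,\|a\|_{\mathbb P_n}^2/t^2)$. The integral of $\varphi(|I|/n)$ is therefore at most $4\|a\|_{\mathbb P_n}$.

(ii) For bounded $a$, the variable $a(v\cdot W)^2$ is sub-exponential. By Bernstein's inequality (Vershynin, 2018, Section 2.8), its sample mean deviates by more than $t$ with probability at most $2\exp\{-c_1n\min(t,t^2)\}$. A union bound over a $1/4$-net with at most $9^d$ points gives the first claim.

For the second claim, truncate $a$ at $Mn^{1/k}$ with $M\ge1$. The sample is unchanged with probability at least $1-CM^{-k}$. By Cauchy–Schwarz, the expectation changes in norm by at most $Cn^{1/k-1/2}$. The truncated term is $O_P(Me_n)$ by the first claim. ∎

Since $\mathbf W^\top F\mathbf W=F\otimes WW^\top$, the lemma applies entrywise to $K\times K$ weights $F$. It also gives $\|\mathbb P_nWW^\top-I\|=O_P(r_n)$. Put

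$$\Gamma=\mathbb P_n\mathbf W^\top\varepsilon,\qquad \hat H(\delta)=\mathbb P_n\mathbf W^\top\Sigma(\eta+\mathbf W\delta)\mathbf W .$$

**Lemma 9 (The logistic fit).** *Let Assumption 1(a) and (b) hold and $d=o(n)$.*

*(i) If $\|V\|_4\le C\|V\|_2$, then $\mathbb EV^\top\Sigma V\ge c_1\|V\|_2^2$. In particular $c_1I\preceq H\preceq I$.*

*(ii) Add to the averaged logistic loss $\lambda=o_P(1)$ times a positive semidefinite quadratic form of bounded norm. With probability tending to one there is a unique minimizer $\beta+\hat\delta$, and $|\hat\delta|=O_P(r_n+\lambda)$.*

*(iii) If $\lambda=0$, then $\|\hat H(\hat\delta)-H\|=O_P(r_n)$ and $\hat\delta=H^{-1}\Gamma+O_P(r_n^2)$.*

*Proof.* (i) We have $\mathbb E|\eta|^2\le C_0^2$. By Cauchy–Schwarz, for a large constant $M$ the event $|\eta|>M$ carries at most half of $\mathbb E|V|^2$. On its complement $\Sigma\succeq c_1I$. The lower bound on $H$ is the case $V=\mathbf Wv$, and the upper bound follows from $\Sigma\preceq I$.

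(ii) Use Lemma 8(ii) for $\hat H(0)$, and Lemma 8(i) with $a_i=\min(|\mathbf W_i\delta|,1)$ for $\hat H(\delta)-\hat H(0)$. Uniformly in $\delta$,

$$\|\hat H(\delta)-H\|\le O_P(r_n)+C|\delta|. \tag{8}$$

With probability tending to one, the convex objective is thus strongly convex on a ball of fixed radius about $\beta$. Its gradient at $\beta$ has length at most $|\Gamma|+C\lambda$, and $\mathbb E|\Gamma|^2=\operatorname{tr}H/n\le Kr_n^2$. The minimizer therefore lies within $C(|\Gamma|+\lambda)$ of $\beta$.

(iii) Combine (8) with the score equation $\Gamma=\{\int_0^1\hat H(s\hat\delta)\,ds\}\hat\delta$. ∎

### Proof of Theorem 2

*Step 1: normalization.* The claims are unaffected by adding an affine function of $Z$ to $f$ and by positive scaling. We may therefore take $f=\xi$ and $\|\xi\|_2=1$. Then $|\mathbb E\mathbf W^\top\Sigma f|\le1$, so $1\le\|\tilde f\|_2\le\|\tilde f\|_k\le C$.

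By Lemma 9(i), $\sigma_f$ and $\rho_f$ are bounded away from zero. Markov's inequality gives $\max_i(|\xi_i|+|\tilde f_i|)=O_P(n^{1/k})$. For any square-integrable direction $f'$, Cauchy–Schwarz in (3) gives

$$|B(f')|\le Cd\,\|f'\|_2 . \tag{9}$$

*Step 2: Taylor expansion.* For $y,\Delta\in\mathbb R^K$,

$$y\cdot\{\mu(\eta+\Delta)-\mu(\eta)\}=y^\top\Sigma\Delta+\tfrac12\Delta^\top J(\eta,y)\Delta+O\big(|y||\Delta|^2\min(|\Delta|,1)\big).$$

Let $V=\mathbb P_n\mathbf W^\top\Sigma\tilde f$ and $\hat M=\mathbb P_n\mathbf W^\top J(\eta,\tilde f)\mathbf W$. The score equations give

$$\sum_i\ell_i=\sum_i\hat r_i^Y\cdot\tilde f_i=\sum_i\varepsilon_i\cdot\tilde f_i-nV^\top\hat\delta-\tfrac n2\hat\delta^\top\hat M\hat\delta+\mathcal R .$$

By Lemma 8(i) with $a_i=\min(|\mathbf W_i\hat\delta|,1)$,

$$|\mathcal R|\le C\max_i|\tilde f_i|\;n|\hat\delta|^2(r_n^2+|\hat\delta|)=O_P(e_nd).$$

*Step 3: the linear term.* The definition of $\tilde f$ gives $\mathbb EV=0$, so $\mathbb E|V|^2\le n^{-1}\mathbb E|\tilde f|^2|W|^2\le Cr_n^2$. Given all $(X_i,Z_i)$, the variable $nV^\top H^{-1}\Gamma$ has mean zero and variance

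$$nV^\top H^{-1}\hat H(0)H^{-1}V=O_P(d).$$

With Lemma 9(iii), this yields $nV^\top\hat\delta=O_P(\sqrt d+r_nd)$.

*Step 4: the quadratic term.* Let $M=\mathbb E\hat M$ and $F=H^{-1}MH^{-1}$. Both have bounded norm, by Cauchy–Schwarz. Lemmas 8(ii) and 9(iii) give

$$n\hat\delta^\top\hat M\hat\delta=n\Gamma^\top F\Gamma+O_P(e_nd).$$

The summands $\mathbf W_i^\top\varepsilon_i$ of $\Gamma$ are i.i.d. and centred, with covariance $H$. Hence $n\Gamma^\top F\Gamma$ has mean $\operatorname{tr}(H^{-1}M)=-2B(f)$. Separating diagonal and off-diagonal terms bounds its variance by

$$Cn^{-1}\mathbb E|W|^4+2\operatorname{tr}(FHFH)\le Cd .$$

Altogether,

$$\sum_i\ell_i=\sum_i\varepsilon_i\cdot\tilde f_i+B(f)+O_P(\sqrt d+e_nd).$$

The variable $\zeta_n=\sum_i\varepsilon_i\cdot\tilde f_i/(\sqrt n\rho_f\sigma_f)$ is asymptotically standard normal by Lyapunov's theorem.

*Step 5: the denominator.* Since $\mathbb EW\xi^\top=0$, the least-squares coefficients of $\xi$ have length $O_P(r_n)$, by the same second-moment bound as for $V$. Thus $\|\hat r^f-\xi\|_{\mathbb P_n}=O_P(r_n)$. Also $\|\hat r^Y-\varepsilon\|_{\mathbb P_n}=O_P(r_n)$, and $\hat r^Y$ is bounded. It follows that $\|\ell-\varepsilon\cdot\xi\|_{\mathbb P_n}=O_P(e_n)$.

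The variables $\varepsilon_i\cdot\xi_i$ are centred, with variance $\sigma_f^2$ and bounded fourth moment. Hence $\hat\sigma-\sigma_f\to0$ in probability. ∎

### Proof of Corollary 3

For $k=4$ and $p=o(\sqrt n)$ we have $e_n\to0$, so $T=\rho_f\zeta_n+o_P(1)$. The claim follows from $\rho_f\le1$ and $z_{1-\alpha}>0$. Since this holds uniformly over directions, it may be applied conditionally on $D_1$. ∎

### Proof of Theorem 4

*Step 1: the learned direction.* Whitening $(1,Z,X)$ is a linear map with bounded norm and bounded inverse. Lemma 9(ii) therefore applies to $\hat g$, and shows that $\hat g-\mu(\eta)$ tends to zero in probability, both in $L^2$ and in the training sample norm.

The training Gram matrix of $W$ tends to the identity. The training mean of $W\mu(\eta)^\top$ is within $O_P(r_n)$ of its expectation. So the coefficients of $\tilde m$ differ from those of $\Pi\mu(\eta)$ by $o_P(1)$ in length.

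The condition $\Sigma\succeq c_0I$ forces all $L$ true probabilities to be at least $c_0$. Flooring and renormalizing is a Lipschitz map that fixes them. As $h_0$ is bounded, each grid value satisfies

$$|\hat f_c-f_c|\le C\{|\hat g-\mu(\eta)|+|\tilde m-\Pi\mu(\eta)|\}.$$

Thus $\|\hat f_c-f_c\|_2=o_P(1)$. Sub-Gaussianity bounds every fixed moment of $\hat f_c$ and $\Pi\hat f_c$, with probability tending to one. Moreover, $f_c$ is not affine, because $\mathbb Eh_0\cdot f_c>0$ while $h_0$ is orthogonal to affine functions.

Assumption 1(c) therefore holds for every fixed $k$ with probability tending to one. Choosing $k\ge4$ with $k>2/\epsilon$ gives $e_n\to0$.

*Step 2: the bias.* Since $U$ is centred and independent of $S$, the matrix $H$ is block diagonal, with block $\mathbb E\Sigma\otimes I$ for $U$. Consequently $\tilde f_c$ is a function of $S$, and $\mathbf WH^{-1}\mathbf W^\top$ equals $|U|^2A$ plus a bounded function of $S$. This gives

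$$B(f_c)=-\tfrac p2\,\mathbb E\operatorname{tr}\{J(\eta,\tilde f_c)A\}+O(1).$$

Let $a$ be the vector of diagonal entries of $A$. Differentiating $\operatorname{tr}(\Sigma A)=a\cdot\mu-\mu^\top A\mu$ in the direction $y$ yields

$$\operatorname{tr}\{J(\eta,y)A\}=y^\top\Sigma(a-2A\mu).$$

The function $\tilde f_c$ is $\Sigma$-orthogonal to the affine functions $a$ and $A\Pi\mu(\eta)$. Hence $B(f_c)=pb_c+O(1)$.

By (9) and Step 1, $B(\hat f_c)=B(f_c)+o_P(d)$. The quantities $\sigma_{\hat f_c}$ and $\rho_{\hat f_c}$ tend to $\sigma_c$ and $\rho_c$. Theorem 2, applied conditionally on $D_1$, now gives (4).

*Step 3: the sign.* Let $y$ be the $\Sigma$-weighted least-squares residual of $Ah_0$. Taking residuals is an orthogonal projection for the $\Sigma$-weighted inner product, so

$$b_c=\mathbb Ef_c^\top\Sigma y=\mathbb Eh_0\cdot y-c\,\mathbb Eh_0^\top(\Sigma+cI)^{-1}y .$$

Since $y-Ah_0$ is affine, the first term is $\mathbb Eh_0^\top Ah_0$. This is $b_0$, and it is positive.

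For the second term, note that $v\cdot Y$ has range at most $\sqrt2|v|$, so $\Sigma\preceq I/2$. Therefore $2I\preceq A\preceq I/c_0$, and

$$\mathbb E|h_0|^2\le\frac{b_0}2,\qquad \mathbb Ey^\top\Sigma y\le\mathbb Eh_0^\top A\Sigma Ah_0\le\frac{b_0}{2c_0}.$$

As $\|(\Sigma+cI)^{-1}\Sigma^{-1/2}\|\le c_0^{-3/2}$, Cauchy–Schwarz gives (5). In particular, the smallest grid value has $b_c\ge b_0/2$.

*Step 4: the selection.* Let $p/\sqrt n\to\infty$. Steps 1 and 2 also apply to the inner split of $D_1$, whose evaluation part has some size $n'\asymp n$. For each grid value, the selection statistic is $(b_c/\sigma_c+o_P(1))\,p/\sqrt{n'}$. With probability tending to one, $\hat c$ therefore maximizes $b_c/\sigma_c$. The last claim follows from (4). ∎

*Computation for Example 1.* All $f_c$ are odd in $\eta$. The odd functions orthogonal to $\eta$ form a line, and $\mathbb Eh_0f_c>0$. So $f_c-\Pi f_c$ is a positive multiple of $h_0$, and (4) does not depend on $\hat c$. It gives

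$$\kappa=\frac{\mathbb E\Sigma\tilde h_0^2}{\mathbb E\Sigma\,(\mathbb E\Sigma h_0^2)^{1/2}},\qquad \rho^2=\frac{\mathbb E\Sigma\tilde h_0^2}{\mathbb E\Sigma h_0^2}.$$

Here $\mathbb E\Sigma\approx0.0834$, $\mathbb E\Sigma h_0^2\approx0.001091$ and $\mathbb E\Sigma\tilde h_0^2\approx0.000638$.

### Proof of Theorem 5

*Step 1: removing $X$ from the direction.* The logistic model on $D_1$ is correct. By Lemma 9(ii), its fitted coefficient $\hat\theta$ of $X$ is $o_P(n^{-1/4})$.

Let $f^0(z)=\hat f_{\hat c}(0,z)$ and $e=\hat f_{\hat c}-f^0$. Then $|e|\le C|\hat\theta|(1+|\tilde m|)$, so $\|e\|_2$ and $\|e\|_{\mathbb P_n}$ are $o_P(n^{-1/4})$. As in Step 1 of the preceding proof, $\|f^0-f_{\hat c}\|_2=o_P(1)$, and $f^0$ satisfies Assumption 1(c) with probability tending to one.

*Step 2: comparison with the null.* Since $X$ is centred and independent of $Z$, we have $\mathbb E[Y\mid Z]=\mu(\eta)+O(|\theta_n|^2)$. The class probabilities are bounded below. The law of $(Y,Z)$ thus has $\chi^2$ divergence $O(|\theta_n|^4)=o(1/n)$ from its law at $\theta_n=0$. The two laws of $(Y_i,Z_i)_{i\in D_2}$ are therefore at total variation distance $o(1)$.

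Given $D_1$, both the logistic fit $\hat m$ on $D_2$ and the statistic $T^0$ with direction $f^0$ depend only on these pairs. Their null behaviour consequently persists:

- $|\hat\delta|=O_P(r_n)$;
- $T^0=\rho_{\hat c}\zeta_n+o_P(1)$;
- the denominator $\hat\sigma$ of $T^0$ is bounded away from zero in probability.

*Step 3: the remainder.* Write $g=\mu(\eta+\theta_nX)$. The numerators of $T$ and $T^0$ differ by

$$\sum_i\varepsilon_i\cdot e_i+\sum_i(g_i-\hat m_i)\cdot e_i=O_P(\sqrt n\|e\|_2)+n\,O_P(|\theta_n|+r_n)\|e\|_{\mathbb P_n}=o_P(\sqrt n).$$

Their values of $\hat\sigma$ differ by at most $C\|e\|_{\mathbb P_n}$. So $T=T^0+o_P(1)$, which proves the first claim.

*Step 4: the direction $\theta_nX$.* Rescale it to $vX$ with $v=\theta_n/|\theta_n|$. The numerator is

$$\sum_iX_iv\cdot\varepsilon_i+\sum_iX_iv\cdot\{g_i-\mu(\eta_i)\}-\sum_iX_iv\cdot\{\hat m_i-\mu(\eta_i)\}.$$

The first sum is $O_P(\sqrt n)$. The second is at least $c_1|\theta_n|\sum_iX_i^2$, by strong convexity of $\psi$ on bounded sets. The third is at most

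$$n\,|\mathbb P_nX\mathbf W^\top\Sigma v|\,|\hat\delta|+Cn|\hat\delta|^2=O_P(d)$$

in absolute value, because $X\mathbf W^\top\Sigma v$ is centred. Since $\hat\sigma=O_P(1)$ and $\sqrt n|\theta_n|\to\infty$, we get $T\to\infty$ in probability. ∎

### Proof of Theorem 6

Draw $u$ uniformly from the unit sphere. It suffices to show that $T\to\infty$ in probability under the resulting joint law. The choice of $\tau$ ensures that

$$\tau\to0,\qquad N\tau^2/p\to0,\qquad \sqrt n\,\tau^2\to\infty .$$

Let $\mathcal B_n$ be the ball of radius $s_n+\tau$ about $(1,0)$. It does not depend on $u$, and $\hat\nu(\mathcal B_n^c)=o_P(n^{-1/2})$. Put $Q=\int_{\mathcal B_n}tt^\top d\hat\nu$.

*Step 1: the fit does not locate $u$.* Let $E=\{u^\top Qu>\operatorname{tr}Q/4\}$. Consider the reference law $\mathbb P_0$ under which $u$ is uniform but the data are generated with $\tau=0$. The law of $Z$ does not involve $u$, so $Q$ is independent of $u$ under $\mathbb P_0$.

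We have $\mathbb Eu_1^{2j}\le(2j-1)!!\,p^{-j}$, and hence $\mathbb E\exp(pu_1^2/4)\le\sqrt2$. If $Q\ne0$, then $u^\top Qu/\operatorname{tr}Q$ is a convex combination of squared coordinates of $u$ in an eigenbasis of $Q$. The inequalities of Jensen and Markov give $\mathbb P_0(E)\le\sqrt2e^{-p/16}$.

Because $\psi''\le1/4$, the Kullback–Leibler divergence of the law of $(u,(Y_i,Z_i)_{i\le N})$ from its reference law is at most $N\tau^2/8$. Data processing, as in Fano's inequality, yields

$$\mathbb P(E)\le\frac{N\tau^2/8+\log2}{p/16-\log\sqrt2}\to0 .$$

*Step 2: the least-squares residuals.* We have $\mathbb ER^2=1$, $\operatorname{Var}R^2=1/4$ and $\mathbb E\{(u\cdot G)^2-1\}GG^\top=2uu^\top$. Therefore

$$\mathbb EXW=0,\qquad M:=\mathbb EXZZ^\top=\tfrac12(I-2uu^\top).$$

Write $\hat r^X=X-\gamma_0-\gamma\cdot Z$. As in Step 5 of the proof of Theorem 2, both $|\gamma_0|+|\gamma|$ and $\|\hat r^X-X\|_{\mathbb P_n}$ are $O_P(r_n)$.

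We also need a bound on the largest fitted value. Let $P_{ij}=Z_i^\top(\sum_lZ_lZ_l^\top)^{-1}Z_j$. This is a projection matrix, so $\sum_jP_{ij}^2\le1$. The normal equations give

$$\gamma\cdot Z_i=\sum_jP_{ij}X_j-\gamma_0\sum_jP_{ij}.$$

Multiplying the $G_j$ by independent random signs preserves the law of the pairs $(X_j,Z_j)$ and leaves each $X_j$ unchanged. It multiplies $P_{ij}$ by the signs of $i$ and $j$. Hoeffding's inequality for these signs, a union bound over $i$, and $\max_j|X_j|=O_P(\log n)$ give

$$\max_i\{|\hat r_i^X|+|\hat r_i^X-X_i|\}=O_P(\log^{3/2}n).$$

Apply Lemma 8(i) to $\hat r^X-X$, and Lemma 8(ii) to $X$ with $k>2/\epsilon$. We obtain

$$\|\mathbb P_n\hat r^XZZ^\top-M\|=o_P(1). \tag{10}$$

*Step 3: an expansion for all nearby logistic models.* Let $\Phi(a,t)=\mathbb P_n\hat r^X\mu(a+t\cdot Z)$, and expand $\mu$ about $a$. The constant and linear terms vanish exactly, by the normal equations. The remainder after the quadratic term is at most

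$$C\,\mathbb P_n|\hat r^X|\min(|t\cdot Z|,1)\,(t\cdot Z)^2 .$$

The weights $|\hat r_i^X|\min(|t\cdot Z_i|,1)$ have maximum $O_P(\log^{3/2}n)$. Their squared empirical norm is at most

$$2\|\hat r^X-X\|_{\mathbb P_n}^2+2(\mathbb P_nX^4)^{1/2}\|t\cdot Z\|_{\mathbb P_n},$$

which is $o_P(1)$ uniformly on $\mathcal B_n$. By Lemma 8(i), the remainder is $o_P(1)|t|^2$ uniformly on $\mathcal B_n$. With $\omega=-\mu''(1)>0$, continuity of $\mu''$ and (10) give

$$\Phi(a,t)=-\tfrac\omega2\,t^\top Mt+o_P(1)|t|^2\quad\text{uniformly on }\mathcal B_n. \tag{11}$$

This uniformity is what permits $\hat\nu$ to depend on the evaluation sample in an arbitrary way.

*Step 4: the statistic.* We have

$$\mathbb P_n\ell=\mathbb P_n\hat r^X\varepsilon+\Phi(1,\tau u)-\int\Phi\,d\hat\nu .$$

The first term is $O_P(n^{-1/2})$, by conditioning on all $(X_i,Z_i)$. The integral over $\mathcal B_n^c$ is $o_P(n^{-1/2})$, because $|\Phi|\le\|X\|_{\mathbb P_n}$.

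Now $u^\top Mu=-1/2$. Outside $E$, we also have $\operatorname{tr}(MQ)=\operatorname{tr}Q/2-u^\top Qu\ge\operatorname{tr}Q/4$. By (11), with probability tending to one,

$$\mathbb P_n\ell\ge\Big(\frac\omega4-o_P(1)\Big)\tau^2+\Big(\frac\omega8-o_P(1)\Big)\operatorname{tr}Q-O_P(n^{-1/2}).$$

Finally, $\hat\sigma\le\|X\|_{\mathbb P_n}=O_P(1)$ and $\sqrt n\,\tau^2\to\infty$. Hence $T\to\infty$ in probability. ∎

### Proof of Corollary 7

The condition on $p$ gives $e_nd=o(\sqrt n)$ and, as $k\ge4$, also $e_n\to0$. Normalize $f$ as in the proof of Theorem 2. By that theorem, it suffices to show that $\hat B-B(f)=O_P(e_nd)$.

Let $\hat\eta=\eta+\mathbf W\hat\delta$. The sample version of $\tilde f$ is

$$\check f=\tilde f-\mathbf W\hat H(\hat\delta)^{-1}\,\mathbb P_n\mathbf W^\top\Sigma(\hat\eta)\tilde f .$$

The last sample mean has length at most $|V|+C\max_i|\tilde f_i||\hat\delta|=O_P(e_n)$, with $V$ as in that proof. Hence $\check f-\tilde f$ and $J(\hat\eta,\check f)-J(\eta,\tilde f)$ have empirical norm $O_P(e_n)$.

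Furthermore, $\|\hat H(\hat\delta)^{-1}-H^{-1}\|=O_P(r_n)$ and $\mathbb P_n|W|^4=O_P(d^2)$. By Cauchy–Schwarz, $\hat B$ is within $O_P(e_nd)$ of

$$-\tfrac12\mathbb P_n\operatorname{tr}\{J(\eta,\tilde f)\mathbf WH^{-1}\mathbf W^\top\}.$$

This sample mean has expectation $B(f)$ and standard deviation $O(d/\sqrt n)$. ∎
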